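\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\vs}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\theoremstyle{definition}
\newtheorem{den}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the fastest decay of the prediction error compatible with relative
Szeg\H{o} asymptotics for all bounded factors with logarithm in $L^q$}
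\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $\si_n^2(f)$ be the error of the best linear prediction, from $n$ past values, of a
stationary sequence with spectral density $f$. For a wide class of deterministic
sequences, Babayan and Ginovyan showed that $\si_n^2(fg)/\si_n^2(f)$ tends to the
geometric mean of $g$ when $g$ has singularities of power type. We ask when the
assumption on the shape of the zeros of $g$ can be dropped. Let $f$ be an arbitrary
spectral density and $1\le q\le2$. Suppose that the ratio stays away from zero for each
bounded measurable $g\ge0$ with $\ln g\in L^q$. We prove that $\ln(1/\si_n(f))$ is then
$O(\ln n)$ if $q=1$, $O(n^{2-2/q})$ if $1<q<2$, and $O(n/\ln^2n)$ if $q=2$. Each of these
orders is attained by a density for which the limit formula holds for all such $g$. In
particular, for $f(\la)=\exp(-|\sin\la|^{-p})$ with $p\ge1$, the formula holds for all
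bounded $g$ with $\ln g\in L^q$ if and only if $q\ge2(p+1)/(p+3)$.
\end{abstract}

\section{Introduction}

Consider a centered stationary sequence $X(t)$, $t\in\mathbb Z$, with spectral density
$f(\la)$, $\la\in[-\pi,\pi]$. Its one-step prediction error from a past of length $n$ is
\[
\si_n^2(f)=\min_{c_1,\dots,c_n}\mathbb E\Big|X(0)-\sum_{k=1}^nc_kX(-k)\Big|^2 .
\]
By the Kolmogorov--Szeg\H{o} theorem, $\si_n^2(f)$ decreases to $2\pi G(f)$, where
$G(f)=\exp\{\frac1{2\pi}\int_{-\pi}^\pi\ln f\,d\la\}$ is the geometric mean. The sequence
is called \emph{deterministic} if $G(f)=0$. Rosenblatt \cite{Ros} studied the
deterministic sequence with the even density
\begin{equation}\label{fa}
f_a(\la)=\frac{\exp\{(2\la-\pi)(a/2)\cot\la\}}{\cosh(\pi(a/2)\cot\la)},
\qquad 0<\la<\pi,\quad a>0,
\end{equation}
and proved that $\si_n^2(f_a)\sim c_an^{-a}$ with $c_a>0$.

A known rate is carried over from $f$ to a product $fg$ by the \emph{relative Szeg\H{o}
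formula}
\begin{equation}\label{rel}
\lim_{n\to\infty}\frac{\si_n^2(fg)}{\si_n^2(f)}=G(g).
\end{equation}
When $G(f)>0$, this formula holds for every bounded $g\ge0$. In the deterministic case
Babayan, Ginovyan and Taqqu \cite{BGT} obtained it for factors with singularities of
polynomial type. The following extension is our starting point.

\begin{TA}[Babayan and Ginovyan \cite{BG}]
Suppose that $G(f)=0$ and $\si_{n+1}(f)/\si_n(f)\to1$. Let $g=h|t|^\alpha$, where
$\alpha>0$, $t\not\equiv0$ is a trigonometric polynomial, and $h$ is Riemann integrable
and lies between two positive constants. Then \eqref{rel} holds.
\end{TA}

Negative powers are also treated in \cite{BG}. For $f>0$ a.e., results of this kind go
back to M\'at\'e, Nevai and Totik \cite{MNT} (Theorem B below) and to Rakhmanov \cite{Ra}.

Nevai conjectured that \eqref{rel} holds whenever $f>0$ a.e.\ and $\ln g\in L^1$, and
Rakhmanov suggested this for smooth $f$ and $\ln g\in L^q$ with some $q>2$. Both
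statements were refuted by Borichev, Kononova and Sodin \cite[Section 2.2]{BKS2}. For
\emph{every} a.e.\ positive $f$ with $G(f)=0$ they found an unbounded $g$, with $\ln g$
in all $L^q$, $q<\infty$, for which the ratio in \eqref{rel} tends to infinity. For
bounded factors they constructed a particular pair $f,g$ with $\ln g\in L^1$ for which
the ratio tends to zero. This leaves open the question of which densities $f$ allow
Theorem A to be extended to all bounded $g$ with $\ln g\in L^q$.

We show that the speed of prediction is by itself an obstruction, whatever the form of
$f$. Put
\begin{equation}\label{Rq}
R_q(n)=\begin{cases}\ln n,&q=1,\\ n^{2-2/q},&1<q<2,\\ n/\ln^2n,&q=2.\end{cases}
\end{equation}
If \eqref{rel} holds for all bounded $g$ with $\ln g\in L^q$, or merely if each of the
ratios stays away from zero, then
\[
\si_n^2(f)\ge\exp\{-CR_q(n)\},\qquad n\ge2 .
\]
No regularity of $f$ or of its zero set is assumed. For each $q\in[1,2]$ the order
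$R_q(n)$ is attained. Thus a power rate, as in Rosenblatt's example, is the fastest one
for which \eqref{rel} can hold for all bounded $g$ with $G(g)>0$. Every a.e.\ positive
density whose prediction error decays faster than all powers gives a counterexample to
Nevai's conjecture with a bounded factor.

The proof has two parts. By duality, the ratios stay away from zero exactly when Jensen's
inequality, used with test densities bounded in the dual of $L^q$, gives the correct
order of $\si_n(f)$. We then compare three nearby degrees and use a conformal map to show
that fast decay forces peaks in the test densities which are too high for such a bound.

We use the following notation. Functions of $\la$ are $2\pi$-periodic, and polynomials
are evaluated at $z=e^{i\la}$. We write $\av u=\frac1{2\pi}\int_{-\pi}^\pi u\,d\la$,
$\|u\|_q=\av{|u|^q}^{1/q}$ and $u^+=\max(u,0)$. Always $1\le q<\infty$, and
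$q'=q/(q-1)\in(1,\infty]$. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. The
letters $C,c$ stand for positive constants that do not depend on the degrees of the
polynomials involved, and $x\asymp y$ means $cy\le x\le Cy$.

Section \ref{pre} collects the tools, and Section \ref{aux} contains auxiliary results on
the prediction error. The main results are stated in Section \ref{main} and proved in
Section \ref{proofs}. Section \ref{ex} gives examples.

\section{Preliminaries}\label{pre}

\subsection{The prediction error and orthogonal polynomials}

By a spectral density we mean any nonnegative $f\in L^1$ that is not zero a.e. We put
\[
Q=-\ln f,\qquad \ell_n=\ell_n(f)=\ln\frac{2\pi}{\si_n^2(f)} .
\]
The function $Q$ may take the value $+\infty$. Its negative part belongs to every $L^q$.
The facts below are classical; see \cite{Sim,Sz}. First,
\begin{equation}\label{min}
e^{-\ell_n}=\min\{\av{|P|^2f}:\ \deg P\le n,\ P(0)=1\}>0 .
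\end{equation}
Hence $\ell_n(f)$ is non-decreasing in $n$, non-increasing in $f$, and invariant under
translations of $f$. The orthonormal polynomial $\varphi_n=\kappa_nz^n+\cdots$ of $f$ has
all its zeros in $|z|<1$, and
\begin{equation}\label{phi}
\av{|\varphi_n|^2f}=1,\qquad \av{\ln|\varphi_n|^2}=\ln\kappa_n^2=\ell_n .
\end{equation}
Rakhmanov's theorem states that if $f>0$ a.e., then
\begin{equation}\label{rakh}
\ell_n-\ell_{n-1}=-\ln\big(1-|\varphi_n(0)/\kappa_n|^2\big)\to0 .
\end{equation}

\subsection{Properties of logarithmic potentials}

Let $D$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. Define
the convex sets
\begin{align*}
\cV_n&=\{v\in C^\infty:\ v\text{ is real},\ Dv\le n\},\\
\Omega_q(M)&=\{\om\ge0:\ \av\om=1,\ \|\om\|_{q'}\le M\},\qquad M\ge1 .
\end{align*}
For $\om\in\Omega_q(M)$ put
\[
U_\om(x)=\frac1{2\pi}\int_{-\pi}^\pi\ln|e^{ix}-e^{i\la}|^2\,\om(\la)\,d\la,\qquad
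A(\om)=-\min U_\om,\qquad W_\om=U_\om+A(\om).
\]
The kernel belongs to $L^q$ and has mean zero. So $W_\om$ is continuous, $\min W_\om=0$,
$W_\om\le CM$ and $\av{W_\om}=A(\om)$. The functional $A$ is nonnegative and convex. With
the convention $0\cdot\infty=0$, the mean $\av{Q\om}\in(-\infty,+\infty]$ is well defined
and is bounded below on $\Omega_q(M)$.

\begin{pp}\label{pot}
Let $\om\in\Omega_q(M)$.
\begin{itemize}
\item[(a)] If $t$ is a strictly positive trigonometric polynomial of degree at most $n$,
then $\ln t\in\cV_n$.
\item[(b)] $\av{Y^+DY}\ge0$ for every real $Y\in C^\infty$.
\item[(c)] $DW_\om=1-\om$ as distributions, and for $v\in\cV_n$,
\begin{equation}\label{id}
\av v=\av{v\om}+nA(\om)-\av{W_\om(n-Dv)}\le\av{v\om}+nA(\om).
\end{equation}
\item[(d)] $\av{\om\ln F}\le\ln\av F+\av{\om\ln\om}$ for integrable $F\ge0$, and
$\av{\om\ln\om}\le q\ln M$.
\end{itemize}
\end{pp}

\begin{proof}
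By the Fej\'er--Riesz theorem, $\ln t$ is a constant plus at most $n$ terms
$\ln|1-\zeta e^{i\la}|^2$ with $|\zeta|<1$. Applying $D$ to such a term gives $1$ minus a
Poisson kernel, which proves (a). Assertion (b) follows from Douglas' formula
\[
\av{u\,Dv}=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi
\frac{(u(x)-u(y))(v(x)-v(y))}{|e^{ix}-e^{iy}|^2}\,dx\,dy .
\]
The expansion $\ln|1-e^{i\la}|^2=-\sum_{k\ne0}e^{ik\la}/|k|$ gives $DW_\om=1-\om$. Hence
$\av{v(1-\om)}=\av{W_\om Dv}$, which is (c). For (d), apply Jensen's inequality with the
probability density $\om$ to $F/\om$ and, if $q>1$, to $\om^{q'-1}$. For $q=1$ the last
bound is immediate.
\end{proof}

\section{Decay of the prediction error: Auxiliary results}\label{aux}

\begin{den}
A measurable function $g\ge0$ is a \emph{$q$-factor} if it is bounded and
$\ln g\in L^q$. The class $\cS_q$ consists of the spectral densities $f$ for which
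\eqref{rel} holds for every $q$-factor $g$. The class $\cS_q^w$ consists of those for
which
\[
\liminf_{n\to\infty}\frac{\si_n^2(fg)}{\si_n^2(f)}>0\qquad\text{for every $q$-factor }g.
\]
\end{den}

Thus $f\in\cS_q^w$ means that no $q$-factor changes the order of the prediction error. We
have $\cS_q\subset\cS_q^w$, and both classes grow with $q$.

\begin{pp}\label{jen}
If $g$ is a $q$-factor and $\om\in\Omega_q(M)$, then
\[
\ell_n(fg)\le\av{Q\om}+nA(\om)-\av{\om\ln g}+\av{\om\ln\om}.
\]
\end{pp}

\begin{proof}
Let $v$ be the logarithm of the squared modulus of the $n$th orthonormal polynomial of
$fg$. Combine \eqref{phi}, \eqref{id} and Proposition \ref{pot}(d) with $F=e^vfg$.
\end{proof}

The quantity $\av{Q\om}+nA(\om)$ is a version of the Mhaskar--Saff functional \cite{ST},
with general densities in place of equilibrium measures.

The next two theorems are not needed for the lower bound. They will be used to show that
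it is attained.

\begin{TB}[M\'at\'e, Nevai and Totik \cite{MNT}]
Let $f>0$ a.e., $g\ge0$ and $fg\in L^1$. If $tg$ and $t/g$ are essentially bounded for
some trigonometric polynomial $t\not\equiv0$, then \eqref{rel} holds.
\end{TB}

\begin{TC}[Levin and Lubinsky {\cite[Theorem 1.22]{LL}}, a special case]
Let $V\in C^2(-1,1)$ be even, with $V(0)=0$, $V''>0$ and $V(x)\to\infty$ as $x\to1$.
Suppose that on $(0,1)$ the function $xV'/V$ is increasing and at least $2$, and that
$VV''/(V')^2$ lies between two positive constants. Define $\tau_k\in(0,1)$ by
\begin{equation}\label{mrs}
k=\frac2\pi\int_0^1\frac{\tau_kxV'(\tau_kx)}{\sqrt{1-x^2}}\,dx .
\end{equation}
Then the leading coefficient $\gamma_k$ of the $k$th orthonormal polynomial for the
weight $e^{-2V}$ on $(-1,1)$ satisfies
\[
\gamma_k\sim\frac1{\sqrt{2\pi}}\Big(\frac{\tau_k}2\Big)^{-k-1/2}
\exp\Big\{\frac1\pi\int_{-\tau_k}^{\tau_k}\frac{V(x)\,dx}{\sqrt{\tau_k^2-x^2}}\Big\},
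\qquad k\to\infty .
\]
\end{TC}

We apply these theorems to the densities
\begin{equation}\label{fam}
\begin{aligned}
f_{p,b}(\la)&=\exp\{-b|\sin\la|^{-p}\},&& p\ge1,\ b>0,\\
\tilde f_p(\la)&=\exp\{-\exp(|\sin\la|^{-p})\},&& p>0 .
\end{aligned}
\end{equation}
In both cases $Q(\la)=\chi(|\sin\la|)$ with a decreasing function $\chi$. For $0<\rho<1$
let
\[
\om_\rho(\la)=\frac{|\sin\la|}{\sqrt{\sin^2\la-\rho^2}}\quad\text{if }|\sin\la|>\rho,
\qquad \om_\rho(\la)=0\quad\text{otherwise}.
\]
Put $\tau=\sqrt{1-\rho^2}$. The substitution $\cos\la=\tau\cos\theta$ turns
$\om_\rho\,d\la$ into $d\theta$. Hence $\av{\om_\rho}=1$, and
\begin{equation}\label{I}
I(\rho):=\av{Q\om_\rho}
=\frac2\pi\int_0^{\pi/2}\chi\Big(\sqrt{\sin^2\theta+\rho^2\cos^2\theta}\Big)\,d\theta .
\end{equation}
Also $U_{\om_\rho}(x)=\frac1\pi\int_0^\pi\ln|2\cos x-2\tau\cos\theta|\,d\theta$, whose
minimum is $\ln\tau$. Therefore
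\[
F_n(\rho):=\av{Q\om_\rho}+nA(\om_\rho)=I(\rho)-\frac n2\ln(1-\rho^2).
\]

\begin{pp}\label{asy}
Let $f$ be one of the densities \eqref{fam}, and let $n\to\infty$ through even values.
Then $F_n$ attains its minimum at a point $r_n\to0$, and $\ell_n(f)=F_n(r_n)+o(1)$.
\end{pp}

\begin{proof}
The function $V(x)=\frac12\big(\chi(\sqrt{1-x^2})-\chi(1)\big)$ is a power series in
$x^2$ with positive coefficients and no constant term. So $V''>0$, and $xV'/V$ increases
from the value $2$. The quotient $VV''/(V')^2$ has finite positive limits at $0$ and at
$1$. Thus Theorem C applies.

Let $n=2k$. As a function of $\tau$, $F_n$ equals
$\frac4\pi\int_0^1V(\tau x)(1-x^2)^{-1/2}dx-2k\ln\tau$ plus a constant. Since $xV'(x)$
increases, \eqref{mrs} says that $r_n=\sqrt{1-\tau_k^2}$ is the minimum point. It also
shows that $\tau_k\to1$.

Let $\hat\gamma_k$ be the leading coefficient for the weight
$\exp\{-\chi(\sqrt{1-x^2})\}=e^{-\chi(1)}e^{-2V}$. Theorem C gives
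$\hat\gamma_k^2\sim\pi^{-1}4^ke^{F_n(r_n)}$. By Szeg\H{o}'s relation
\cite[Theorem 11.5]{Sz},
\[
\hat\gamma_k^2=\frac{4^k\kappa_n^2}{2\pi}\Big(1+\frac{\varphi_n(0)}{\kappa_n}\Big),
\]
where $\varphi_n$ and $\kappa_n$ belong to the density $f|\sin\la|$. In view of
\eqref{rakh}, we get $\ell_n(f|\sin\la|)=F_n(r_n)+\ln2+o(1)$. It remains to apply Theorem
B with $g=|\sin\la|$, for which $G(g)=1/2$.
\end{proof}

\section{Decay of the prediction error: The main results}\label{main}

The principal result is the following lower bound. The rate $R_q$ is defined in
\eqref{Rq}.

\begin{thm}\label{T1}
Let $1\le q\le2$, and let $f$ be any spectral density in $\cS_q^w$. Then there is a
constant $C$ such that
\begin{equation}\label{low}
\si_n^2(f)\ge\exp\{-CR_q(n)\},\qquad n\ge2 .
\end{equation}
If $q=1$, then moreover $\inf_n\si_{2n}(f)/\si_n(f)>0$.
\end{thm}

\begin{rem}
Equivalently, if \eqref{low} fails for every $C$, then
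$\liminf\si_n(fg)/\si_n(f)=0$ for some $q$-factor $g$. We may normalize $g$ so that
$g\le1$ and replace it by $g(\la)g(-\la)$. So the factor can be taken even, as is needed
for real sequences. We do not assert that it can be taken continuous.
\end{rem}

Condition \eqref{low} is a necessary one. It is deduced from the next theorem, which
characterizes $\cS_q^w$.

\begin{thm}\label{T2}
Let $1\le q<\infty$. A spectral density $f=e^{-Q}$ belongs to $\cS_q^w$ if and only if
there are $M\ge1$ and $\om_n\in\Omega_q(M)$, $n\ge1$, such that
\begin{equation}\label{crit}
\av{Q\om_n}+nA(\om_n)\le\ell_n(f)+M .
\end{equation}
\end{thm}

The third theorem shows that the order $R_q(n)$ in \eqref{low} cannot be lowered for any
$q\in[1,2]$, even in the smaller class $\cS_q$. Put
\[
q_p=\frac{2(p+1)}{p+3}.
\]
As $p$ runs over $[1,\infty)$, $q_p$ runs over $[1,2)$, and $2-2/q_p=(p-1)/(p+1)$.

\begin{thm}\label{T3}
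Let $1\le q<\infty$, and let $f_{p,b}$ and $\tilde f_p$ be as in \eqref{fam}.
\begin{itemize}
\item[(a)] For $p\ge1$ and $b>0$ we have $\ell_n(f_{p,b})\asymp R_{q_p}(n)$ as
$n\to\infty$. If $q\ge q_p$, then $f_{p,b}\in\cS_q$. If $q<q_p$, then
$f_{p,b}\notin\cS_q^w$.
\item[(b)] For $p>0$ we have $\ell_n(\tilde f_p)\asymp n(\ln n)^{-2/p}$ as $n\to\infty$.
If $q>2$, or if $q=2$ and $p\le1$, then $\tilde f_p\in\cS_q$. In all other cases
$\tilde f_p\notin\cS_q^w$.
\end{itemize}
\end{thm}

The orders of $\ell_n$ stated here are known; compare \cite[Corollary 15]{BKS1}. The new
assertions are the exact ranges of $q$. Part (b) shows that the restriction $q>2$ in
Rakhmanov's suggestion is needed even for bounded factors and explicit smooth densities.

Finally, one sufficiently deep zero of a bounded density is an obstruction, regardless of
the behavior of the density elsewhere.

\begin{cor}\label{C1}
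Let $p\ge1$, and let $f$ be a bounded spectral density such that
$|\la-\la_0|^p\ln f(\la)\to-\infty$ as $\la\to\la_0$, for some $\la_0$. Then
$f\notin\cS_{q_p}^w$.
\end{cor}

\section{Proofs}\label{proofs}

\subsection{Lemmas}

The first lemma replaces a function from $\cV_n$ by a polynomial. Splitting a measure
into pieces of equal mass is a standard device of weighted approximation (see \cite{To}).
The error is estimated by the classical Kolmogorov--Smirnov argument for analytic
functions with positive real part.

\begin{lem}\label{L1}
For $n\ge1$ and $v\in\cV_n$ there is a polynomial $P$ of degree $n$ with $P(0)=1$ such
that the function $\beta=\ln|P|^2-v+\av v$ satisfies $\av{e^{\beta/4}}\le2$.
\end{lem}

\begin{proof}
We may assume that $\av v=0$. It suffices to obtain the bound $\sqrt2$ when $\nu=n-Dv$ is
strictly positive, since this case can be applied to $(1-\eta)v$ with small $\eta>0$.

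Choose points $x_1,\dots,x_n$ that divide the circle into $n$ arcs, on each of which
$\int\nu\,d\la=2\pi$. Put
\[
P(z)=\prod_{j=1}^n(1-ze^{-ix_j}),\qquad
S(z)=\sum_{j=1}^n\ln(1-ze^{-ix_j})-\sum_{k\ge1}\hat v_kz^k .
\]
Then $S\in H^2$, $S(0)=0$, and $2\re S=\beta$ on the circle. Inside each arc,
$\im S(e^{i\la})$ has derivative $(n-Dv)/2=\nu/2$, so it increases by $\pi$ along the
arc. At each $x_j$ it jumps by $-\pi$. Hence there is a real $\alpha$ such that
$|\im S-\alpha|\le\pi/2$ on the circle, and therefore in the disc. This gives
$|e^{S/2}|\le\sqrt2\,\re e^{(S-i\alpha)/2}$. By the mean value property and Fatou's lemma,
$\av{e^{\beta/4}}=\av{|e^{S/2}|}\le\sqrt2$.
\end{proof}

The next lemma is a standard property of functions with nonnegative imaginary part.

\begin{lem}\label{L2}
Let $\Psi$ be analytic for $\im z>0$ and continuous for $\im z\ge0$. Suppose that
$\im\Psi\ge0$ and $\Psi(iy)/(iy)\to1$ as $y\to\infty$. Then for real $\alpha$ and
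$\rho>0$,
\[
\big|\{x\in\mathbb R:\ |\Psi(x)-\alpha|\le\rho\}\big|\le4\pi\rho .
\]
\end{lem}

\begin{proof}
The function $u=-\im(\Psi-\alpha+i\rho)^{-1}$ is bounded, positive and harmonic, so it is
the Poisson integral of its boundary values. Hence
$\int_{\mathbb R}u\,dx=\lim_{y\to\infty}\pi yu(iy)=\pi$. On the set in question,
$u\ge1/(4\rho)$.
\end{proof}

Define increasing continuous functions on $[0,\infty)$, vanishing at $0$, by
\[
\psi_q(x)=x^{2-q}\quad(1\le q<2),\qquad \psi_2(x)=\frac1{\ln^2(2+1/x)} .
\]
The following inequality is the source of the rates \eqref{Rq}. In geometric terms, it
bounds the half-plane capacity of the region under a periodic graph by a function of its
area, both taken per period. The covering in Step 1 follows the idea of the capacity
estimate of Lalley, Lawler and Narayanan \cite{LLN}.

\begin{lem}\label{L3}
Let $1\le q\le2$ and $M\ge1$. Let $W$ and $\om$ be strictly positive, real-analytic,
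$2\pi$-periodic functions with $DW=1-\om$, $W\le M$ and $\|\om\|_{q'}\le M$. Then
\[
\av W\le C\psi_q(\av{W\om}),
\]
where $C$ depends only on $q$ and $M$.
\end{lem}

\begin{proof}
Write $B=\av{W\om}$, so that $B\le M$. For $\im z\ge0$ put
\[
\Theta(z)=z+i\av W+2i\sum_{k\ge1}\hat W_ke^{ikz}.
\]
On the real line $\im\Theta=W$ and $\re\Theta'=1-DW=\om$. Hence $\im\Theta>0$ and
$\re\Theta'>0$ in the closed upper half-plane, and Lemma \ref{L2} applies to $\Theta$. The
function $\xi(x)=\re\Theta(x)$ satisfies $\xi'=\om>0$ and $\xi(x+2\pi)=\xi(x)+2\pi$.

\smallskip\noindent
\emph{Step 1. A covering.} We choose points $x_1,x_2,\dots$ and write $h_j=W(x_j)$,
$\xi_j=\xi(x_j)$. The point $x_j$ maximizes $W$ on the closed periodic set
\[
\{x:\ \dist(\xi(x),\xi_i+2\pi\mathbb Z)\ge h_i\ \text{ for all }i<j\}.
\]
Since $\min W>0$, this set is empty after finitely many steps, and we then stop. If a
point $x$ is removed by the choice of $x_j$, then $W(x)\le h_j$ and, after a shift by a
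period, $|\xi(x)-\xi_j|<h_j$. Thus $|\Theta(x)-\xi_j|\le2h_j$. By Lemma \ref{L2} these
points have measure at most $8\pi h_j$ per period. Therefore
\begin{equation}\label{cov}
\av W\le4\sum_jh_j^2 .
\end{equation}

For $i\ne j$ the distance between $\xi_i$ and $\xi_j$ modulo $2\pi$ is at least
$\max(h_i,h_j)$. Also $h_j/M\le\min(h_j,1)$. So the intervals
\[
J_j=\{x:\ \xi_j<\xi(x)<\xi_j+h_j/M\}
\]
are shorter than a period and are pairwise disjoint modulo $2\pi$. Put
\[
B_j=\int_{J_j}W\om\,dx,\qquad s_j=\sqrt{2B_j},\qquad\text{so that}\quad
\sum_jB_j\le2\pi B .
\]

\smallskip\noindent
\emph{Step 2. Concentration of $\om$.} For $s_j\le s\le h_j/(2M)$ consider the set
\[
E_j(s)=\{x:\ \xi_j+s<\xi(x)<\xi_j+2s,\ W(x)\le s\}\subset J_j .
\]
We claim that
\begin{equation}\label{conc}
\int_{E_j(s)}\om\,dx\ge\frac s2,\qquad |E_j(s)|\le\frac{20\pi s^2}{h_j}.
\end{equation}
Since $\om\,dx=d\xi$, Chebyshev's inequality shows that the integral is at least
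$s-B_j/s\ge s/2$.

For the second bound, let $\im z\ge0$ and $z\ne x_j$. The quotient
$(\Theta(z)-\Theta(x_j))/(z-x_j)$ is an average of $\Theta'$, so its real part is
positive. Hence $\Theta(z)-\Theta(x_j)$ is nonzero and has an argument in
$(-\pi/2,3\pi/2)$. This means that $\zeta=\Theta(z)-\xi_j$ lies in the open upper
half-plane and avoids the slit $(0,ih_j]$. Consequently $\zeta^2+h_j^2\notin[0,\infty)$,
and we can define
\[
\Psi(z)=\sqrt{(\Theta(z)-\xi_j)^2+h_j^2},\qquad \im\Psi(z)>0 .
\]
With $\Psi(x_j)=0$, this function satisfies the assumptions of Lemma \ref{L2}. For
$x\in E_j(s)$ the point $\zeta$ lies in the open first quadrant and $|\zeta|^2\le5s^2$.
Then $\re\Psi(x)>0$, and
\[
|\Psi(x)-h_j|=\frac{|\zeta|^2}{|\Psi(x)+h_j|}\le\frac{5s^2}{h_j}.
\]
Lemma \ref{L2} now gives the second bound in \eqref{conc}.

\smallskip\noindent
\emph{Step 3. The case $q<2$.} If $s_j>h_j/(2M)$, then $h_j^2\le8M^2B_j$. Such indices
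contribute at most $CB\le CB^{2-q}$ to \eqref{cov}. For each of the other indices, let
$M_j$ be the norm of $\om$ in $L^{q'}(J_j,dx)$. H\"older's inequality and \eqref{conc}
give $s_j/2\le M_j(20\pi s_j^2/h_j)^{1/q}$, whence
\[
h_j^2\le CM_j^{2q}B_j^{2-q}.
\]
If $q=1$, we sum these bounds using $M_j\le M$. If $1<q<2$, then
$\sum M_j^{q'}\le2\pi M^{q'}$, and H\"older's inequality gives
\[
\sum M_j^{2q}B_j^{2-q}\le\Big(\sum M_j^{2q'}\Big)^{q-1}\Big(\sum B_j\Big)^{2-q}
\le CB^{2-q}.
\]

\smallskip\noindent
\emph{Step 4. The case $q=2$.} Since $\av W\le M$, we may assume that $B$ is small in
terms of $M$. The indices with $h_j^2\le B^{-1/2}B_j$ contribute at most
$CB^{1/2}\le C\psi_2(B)$ to \eqref{cov}. For any other index, $h_j/s_j\ge B^{-1/4}/\sqrt2$.
So at least $c\ln(1/B)$ of the numbers $s=2^is_j$, $i\ge0$, are allowed in Step 2. The
corresponding sets $E_j(s)$ are disjoint. By \eqref{conc} and the Cauchy--Schwarz
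inequality, the integral of $\om^2$ over each of them is at least $h_j/(80\pi)$. Summing
over these indices $j$, we get
\[
c\ln(1/B)\sum h_j\le2\pi M^2 .
\]
Their contribution to \eqref{cov} is thus at most $4(\sum h_j)^2\le C\psi_2(B)$.
\end{proof}

We next bound $\av{W\om}$ by a second difference of the sequence $\ell_n$, and insert the
bound into Lemma \ref{L3}.

\begin{lem}\label{L4}
Let $1\le q\le2$ and $1\le k<n$. Suppose that $\om\in\Omega_q(M)$ satisfies
$\av{Q\om}+nA(\om)\le\ell_n+M$, and put $C_1=M+\ln2+q\ln M$. Then
\[
\frac{\ell_{n+k}-\ell_n-C_1}k\le A(\om)\le
C\psi_q\Big(\frac{2C_1+2\ell_n-\ell_{n-k}-\ell_{n+k}}{2k}\Big),
\]
where the argument of $\psi_q$ is nonnegative and $C$ depends only on $q$ and $M$.
\end{lem}

\begin{proof}
Write $A=A(\om)$ and $W=W_\om$, and put
\[
v_1=\ln|\varphi_{n-k}|^2,\qquad v_2=\ln\big(|\varphi_{n-k}|^2+|\varphi_{n+k}|^2\big),
\qquad H=v_2-v_1\ge0 .
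\]
By Proposition \ref{pot}(a), the functions $\nu_1=n-k-Dv_1$ and $\nu_2=n+k-Dv_2$ are
nonnegative. By \eqref{phi} we have $\av{v_1}=\ell_{n-k}$, $\av{v_2}\ge\ell_{n+k}$ and
$\av{e^{v_2}f}=2$. Proposition \ref{pot}(d) with $F=e^{v_2}f$ and the hypothesis on $\om$
give
\[
\av{v_2\om}+nA\le\ell_n+C_1 .
\]
Applying \eqref{id} to $v_2\in\cV_{n+k}$ and to $v_1\in\cV_{n-k}$, we obtain
\begin{align}
0\le\av{W\nu_2}&=\av{v_2\om}+(n+k)A-\av{v_2}\le C_1+\ell_n-\ell_{n+k}+kA,\label{d1}\\
0\le\av{H\om}&\le\av{v_2\om}+(n-k)A-\av{v_1}\le C_1+\ell_n-\ell_{n-k}-kA.\label{d2}
\end{align}
The lower bound for $A$ follows from \eqref{d1}. The sum of \eqref{d1} and \eqref{d2}
shows that the argument of $\psi_q$ is nonnegative.

For the upper bound we may assume that $A>0$. Let $W^r$ and $\om^r$ be the Poisson means
of $W$ and $\om$ at radius $r<1$. They satisfy the assumptions of Lemma \ref{L3}, with
$CM$ in place of $M$, and $\av{W^r}=A$. For $Y=2kW^r-H$ we have
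\[
DY=\nu_2-\nu_1-2k\om^r,\qquad Y\le Y^+\le2kW^r .
\]
Hence, by Proposition \ref{pot}(b),
\[
0\le\av{Y^+DY}\le2k\av{W^r\nu_2}-2k\av{Y\om^r}.
\]
This can be rewritten as $2k\av{W^r\om^r}\le\av{W^r\nu_2}+\av{H\om^r}$. Lemma \ref{L3}
now yields
\[
A\le C\psi_q\Big(\frac{\av{W^r\nu_2}+\av{H\om^r}}{2k}\Big).
\]
Let $r\to1$ and use the sum of \eqref{d1} and \eqref{d2}.
\end{proof}

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose that \eqref{crit} holds. For a $q$-factor $g$, Proposition \ref{jen} gives
$\ell_n(fg)\le\ell_n(f)+M+M\|\ln g\|_q+q\ln M$. So $f\in\cS_q^w$. We prove the converse in
three steps.

\smallskip\noindent
\emph{Step 1.} There are $\vs>0$ and $C_0>0$ such that
\begin{equation}\label{unif}
\ell_n(fe^{-u})\le\ell_n(f)+C_0\qquad\text{whenever }n\ge1,\ u\ge0,\ \|u\|_q\le\vs .
\end{equation}
Otherwise we could find $n_j$ and $u_j\ge0$ with $\|u_j\|_q\le2^{-j}$ and
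$\ell_{n_j}(fe^{-u_j})>\ell_{n_j}(f)+j$. Then $g=\exp(-\sum u_j)$ is a $q$-factor, and the
finite numbers $\ell_n(fg)-\ell_n(f)$ are unbounded above. This contradicts
$f\in\cS_q^w$.

\smallskip\noindent
\emph{Step 2.} There is $M\ge1$ such that
\begin{equation}\label{pen}
\av v\le\ell_n+M+M\|(v-Q)^+\|_q\qquad\text{for all }n\ge1,\ v\in\cV_n .
\end{equation}
Since $((x-K)^+)^q\le Ce^{(x-K)/4}$, we can fix $K>0$ such that
$\|(\beta-K)^+\|_q\le\vs/4$ for every function $\beta$ with $\av{e^{\beta/4}}\le2$.

Suppose first that $\|(v-Q)^+\|_q\le\vs/2$. Take $P$ and $\beta$ from Lemma \ref{L1}, and
put $u=(v-Q)^++(\beta-K)^+$. Then $\|u\|_q\le\vs$ and $|P|^2fe^{-u}\le e^{K-\av v}$. By
\eqref{min} and \eqref{unif},
\begin{equation}\label{small}
\av v\le\ell_n+C_0+K .
\end{equation}

Now let $v\in\cV_n$ be arbitrary, and put $T=\|(v-Q)^+\|_q$. The function
$v_0=\ln|\varphi_n|^2-K$ lies in $\cV_n$ and has mean $\ell_n-K$. Since
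$\av{(|\varphi_n|^2f)^{1/4}}\le1$, we have $\|(v_0-Q)^+\|_q\le\vs/4$. Let
$\theta=\vs/(\vs+4T)$. By convexity, \eqref{small} applies to $(1-\theta)v_0+\theta v$.
This gives
\[
\av v\le\ell_n+\frac{C_0+2K}\theta=\ell_n+(C_0+2K)\Big(1+\frac{4T}\vs\Big),
\]
and \eqref{pen} follows.

\smallskip\noindent
\emph{Step 3.} Fix $n$. The functional $\Gamma(v)=M\|(v-Q)^+\|_q$ is finite, convex and
continuous on real $L^q$. By \eqref{pen}, the open convex set $\{(v,y):y>\Gamma(v)\}$ is
disjoint from the convex set $\{(v,\av v-\ell_n-M):v\in\cV_n\}$. The Hahn--Banach theorem
gives a separating hyperplane, which is not vertical because $\Gamma$ is finite
everywhere. So there are $\om\in L^{q'}$ and $\alpha\in\mathbb R$ such that
\begin{align}
\alpha+\av{v\om}&\le\Gamma(v),&&v\in L^q,\label{h1}\\
\av v-\ell_n-M&\le\alpha+\av{v\om},&&v\in\cV_n.\label{h2}
\end{align}

Replacing $v$ by $Tv$ in \eqref{h1} and letting $T\to\infty$, we get
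$\av{v\om}\le M\|v^+\|_q$. Hence $\om\ge0$ and $\|\om\|_{q'}\le M$. Constant functions in
\eqref{h2} give $\av\om=1$. Thus $\om\in\Omega_q(M)$. Taking $v=\min(Q,T)$ in \eqref{h1}
and letting $T\to\infty$, we get $\av{Q\om}\le-\alpha$.

Every smooth $\nu\ge0$ with $\av\nu=n$ has the form $n-Dv$ with $v\in\cV_n$. So
\eqref{h2} and \eqref{id} give
\[
nA(\om)-\av{W_\om\nu}\le\ell_n+M+\alpha .
\]
Letting $\nu$ concentrate at a zero of the continuous function $W_\om$, we obtain
$nA(\om)\le\ell_n+M+\alpha$. Hence $\om_n=\om$ satisfies \eqref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $M$ and $\om_n$ from Theorem \ref{T2}, and put
\[
\Phi(t)=\inf\{\av{Q\om}+tA(\om):\ \om\in\Omega_q(M)\},\qquad t\ge0 .
\]
This function is finite, concave and non-decreasing. By \eqref{crit} and Proposition
\ref{jen} with $g=1$,
\begin{equation}\label{close}
\ell_n-q\ln M\le\Phi(n)\le\ell_n+M,\qquad n\ge1 .
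\end{equation}
The slopes $d_n=\Phi(n+1)-\Phi(n)$ are nonnegative and non-increasing. For $1\le k<n$,
\eqref{close} gives
\[
\ell_{n+k}-\ell_n\ge kd_{n+k}-C,\qquad
2\ell_n-\ell_{n-k}-\ell_{n+k}\le k(d_{n-k}-d_{n+k})+C .
\]
We insert these bounds into Lemma \ref{L4}. Since $1/k\le C\psi_q(1/k)$ and
$\psi_q(2x)\le C\psi_q(x)$, the result is
\begin{equation}\label{slope}
d_{n+k}\le C\psi_q\Big(\frac1k+d_{n-k}-d_{n+k}\Big).
\end{equation}

Let $N\ge\max(2,d_1)$ and $1\le k\le N/2$. There are at least $N/(4k)$ values
$n=N+k,N+3k,\dots$ with $n+k\le2N$. The corresponding differences $d_{n-k}-d_{n+k}$ add
up to at most $d_N$, so one of them is at most $4kd_N/N$. For this $n$, \eqref{slope}
gives
\[
d_{2N}\le C\psi_q\Big(\frac1k+\frac{kd_N}N\Big).
\]
Choose $k$ to be the integer part of $\min(N/2,\sqrt{N/d_N})$, where the second entry is
infinite if $d_N=0$. Then
\begin{equation}\label{rec}
d_{2N}\le C\psi_q\Big(\frac1N+\sqrt{\frac{d_N}N}\Big).
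\end{equation}

If $q=2$, then \eqref{rec} and $d_N\le d_1$ give $d_n=O(1/\ln^2n)$. If $q<2$, put
$y_N=N^{2/q-1}d_N$. The argument of $\psi_q$ in \eqref{rec} is at most
$N^{-1/q}(1+\sqrt{y_N})$, and so
\[
y_{2N}\le C(1+\sqrt{y_N})^{2-q}\le C(1+\sqrt{y_N}).
\]
Hence $y_N$ is bounded along the powers of $2$. By monotonicity, $d_n=O(n^{1-2/q})$.

In every case $\ell_n\le C+\sum_{j<n}d_j\le CR_q(n)$, which is \eqref{low}. For $q=1$ we
also have $\ell_{2n}-\ell_n\le nd_n+C\le C$, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $f$ be one of the densities \eqref{fam}. Relation \eqref{rakh} applies to $f$ and to
$fg$ for every $q$-factor $g$, so it suffices to consider large even $n$. We write
$r=r_n$ for the minimum point in Proposition \ref{asy}, and fix a small $\delta>0$.

\smallskip\noindent
\emph{Step 1.} We find the order of $\ell_n$, and a width $w=w_n\le r$ such that
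\begin{equation}\label{flat}
F_n(\rho)\le F_n(r)+C\delta\qquad\text{for }r\le\rho\le r+w,
\end{equation}
with $C$ independent of $n$ and $\delta$.

Let $f=f_{p,b}$. In \eqref{I} we have
$\sin^2\theta+\rho^2\cos^2\theta\asymp\theta^2+\rho^2$. Hence, as $\rho\to0$,
\[
I(\rho)\asymp\begin{cases}\ln(1/\rho),&p=1,\\ \rho^{1-p},&p>1,\end{cases}
\qquad -I'(\rho)\asymp\rho^{-p},\qquad |I''(\rho)|\le C\rho^{-p-1}.
\]
The equation $F_n'(r)=0$ gives $r\asymp n^{-1/(p+1)}$, and therefore
$\ell_n\asymp R_{q_p}(n)$. Moreover, $F_n''\le Cn$ on $[r,2r]$. So \eqref{flat} holds with
$w=\delta n^{-1/2}$, and $w\le r$ if $\delta$ is small.

Let $f=\tilde f_p$. Then $c\rho\exp\{(2\rho)^{-p}\}\le I(\rho)\le\exp\{\rho^{-p}\}$. The
choice $\rho=(\frac12\ln n)^{-1/p}$ shows that
\[
I(r)+nr^2/2\le F_n(r)\le Cn(\ln n)^{-2/p}.
\]
The second term on the left bounds $r$ from above, and the first bounds it from below. We
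get $r\asymp(\ln n)^{-1/p}$ and $\ell_n\asymp n(\ln n)^{-2/p}$. Since $I$ decreases,
\eqref{flat} holds with $w=\delta/n$.

In each case where the theorem asserts that $f\notin\cS_q^w$, we have $q\le2$ and
$\ell_n/R_q(n)\to\infty$. These assertions thus follow from Theorem \ref{T1}.

\smallskip\noindent
\emph{Step 2.} It remains to prove that $f\in\cS_q$ in the other cases. In (a) we may
take $q=q_p$. We show that the probability densities
\[
\bar\om_n=\frac1w\int_r^{r+w}\om_\rho\,d\rho
\]
are bounded in $L^{q'}$ for fixed $\delta$. Put $s=|\sin\la|$. We have $\bar\om_n=0$ for
$s\le r$. Since $\om_\rho\le\sqrt{s/(s-\rho)}$ for $s>\rho$,
\[
\bar\om_n\le C\sqrt{\frac s{s-r+w}}\qquad\text{for }s>r .
\]
In particular, $\|\bar\om_n\|_\infty\le C\sqrt{r/w}$. This settles (a) for $p=1$. For
finite $q'$ we obtain
\[
\av{\bar\om_n^{\,q'}}\le C+Cr^{q'/2}\int_0^r\frac{dt}{(t+w)^{q'/2}}
\le C+C\begin{cases}r^{q'/2}w^{1-q'/2},&q'>2,\\ r\ln(2r/w),&q'=2,\\ r,&q'<2.\end{cases}
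\]
In (a) with $p>1$ we have $q'=2(p+1)/(p-1)$, so that $r^{q'/2}\asymp n^{-1/(p-1)}$ and
$w^{1-q'/2}\asymp n^{1/(p-1)}$. In (b) with $q=2$ and $p\le1$ we have
$r\ln(2r/w)=O((\ln n)^{1-1/p})=O(1)$. In (b) with $q>2$ the last line applies. Thus the
norms are bounded in all cases.

\smallskip\noindent
\emph{Step 3.} Let $g$ be a $q$-factor. Since $r+w\to0$, we have $\bar\om_n\to1$ a.e.
Together with Step 2, this gives
\[
\av{\bar\om_n\ln\bar\om_n}\to0,\qquad \av{\bar\om_n\ln g}\to\av{\ln g}.
\]
By the convexity of $A$, \eqref{flat} and Proposition \ref{asy},
\[
\av{Q\bar\om_n}+nA(\bar\om_n)\le\ell_n(f)+C\delta+o(1).
\]
Proposition \ref{jen} now gives $\limsup\,(\ell_n(fg)-\ell_n(f))\le C\delta-\av{\ln g}$.
Letting $\delta\to0$, we see that the lower limit of the ratio in \eqref{rel} is at least
$G(g)$. By monotonicity and Theorem B, the upper limit is at most $G(\max(g,\eta))$ for
every $\eta>0$. Letting $\eta\to0$, we obtain \eqref{rel}.
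\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We may take $\la_0=0$. The density $f^*(\la)=f(2\la)$ has period $\pi$, so even and odd
powers of $z$ are orthogonal with respect to it. By \eqref{min},
$\ell_{2n}(f^*)=\ell_n(f)$. For each $b>0$ the hypothesis gives $f^*\le C_bf_{p,b}$. Let
$I_1$ be the function \eqref{I} for $f_{p,1}$. Proposition \ref{asy} yields
\[
\ell_n(f)\ge\inf_{0<\rho<1}\big(bI_1(\rho)+n\rho^2\big)-\ln C_b-o(1).
\]
If $p>1$, then $I_1(\rho)\ge c\rho^{1-p}$, and the infimum is at least
$cb^{2/(p+1)}n^{(p-1)/(p+1)}$. If $p=1$, then $I_1(\rho)\ge c\ln(1/\rho)$. Treating
$\rho\le n^{-1/4}$ and $\rho>n^{-1/4}$ separately, we see that the infimum is at least
$\min(cb\ln n,\sqrt n)$. In both cases $c$ does not depend on $b$. Hence
$\ell_n(f)/R_{q_p}(n)\to\infty$, and Theorem \ref{T1} applies.
\end{proof}

\section{Examples}\label{ex}

\begin{exa}
Rosenblatt's density \eqref{fa} satisfies $f_a(\pi-\la)=f_a(\la)$ and
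$f_a(\la)\sim2e^ae^{-a\pi/|\la|}$ as $\la\to0$. Hence $f_a=hf_{1,a\pi}$, where $h$ lies
between two positive constants. Applying Theorem \ref{T3}(a) to the factors $h$ and $hg$,
we get $f_a\in\cS_1$. Since $a>0$ is arbitrary, every power rate occurs in $\cS_1$.

On the other hand, consider the density
\[
f(\la)=\exp\Big\{-\frac{\ln\ln(10/|\la|)}{|\la|}\Big\},\qquad|\la|\le\pi,
\]
whose zero is only slightly deeper. Theorem A applies to it. By Corollary \ref{C1},
however, there is a bounded $g$ with $G(g)>0$ for which
$\liminf\si_n(fg)/\si_n(f)=0$.
\end{exa}

\begin{exa}
Zeros of Rosenblatt's type can obstruct the formula by accumulating. Let
$K=\{0\}\cup\{1/j:j\ge1\}$, regarded as a subset of $\mathbb R/\mathbb Z$, and let
\[
f(\la)=\exp\{-1/\dist(\la/2\pi,K)\}.
\]
By \cite[Corollary 13]{BKS1}, $\ell_n(f)\asymp n^{1/3}$. Theorem \ref{T1} shows that
$f\notin\cS_q^w$ for $1\le q<6/5$.
\end{exa}

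\begin{exa}
For $q>2$ the class $\cS_q^w$ contains densities with exponentially decaying prediction
error. Fix $0<\rho<1$, put $\tau=\sqrt{1-\rho^2}$, and let $f$ be the indicator of
$\{|\sin\la|>\rho\}$. Then $\om_\rho\in L^{q'}$, $\av{Q\om_\rho}=0$ and
$A(\om_\rho)=-\ln\tau$. If $T_k$ is the Chebyshev polynomial of degree $k\ge1$, then
\[
P(e^{i\la})=2\tau^ke^{ik\la}T_k(\tau^{-1}\cos\la)
\]
is a polynomial of degree $2k$ with $P(0)=1$ and $|P|^2f\le4\tau^{2k}$. So
$\ell_n\ge nA(\om_\rho)-C$, and Theorem \ref{T2} gives $f\in\cS_q^w$. Thus the hypothesis
of Theorem \ref{T1} forces subexponential decay precisely in the range $q\le2$.
\end{exa}

\end{document}
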